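# SHARP LINEAR RECOVERY IN CAPACITY-LIMITED LEJEPA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A LeJEPA encoder with $m$ outputs must choose what to keep from $d>m$ latent variables. In the Gaussian latent model, recent work shows that a Gaussian output law and a conditional-mean (closure) constraint force this choice to be linear. When the two constraints hold up to errors $\delta$ and $\epsilon$, the known bound on the squared recovery error is $O(\delta^{1/2}+\epsilon^{1/4})$. It assumes a predictability floor, and its constant grows with $d$ and exponentially with the ratio of time scales. Under a strict cutoff, we bound the squared distance to the leading linear subspace by a multiple of the excess alignment loss plus $O(\delta^2+\epsilon)$. No floor is assumed, and the constants are independent of $d$ and polynomial in the other parameters. We also determine the optimal rate when only a floor is assumed. It is $\epsilon$ if no latent rate above the floor is a product of other rates. Otherwise it is $\delta^{2/r}+\epsilon^{1/r}$, where $r\in\{1,2,3,4\}$ is read off from the spectrum.

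## 1 INTRODUCTION

Self-supervised encoders are usually trained with penalties, so their intended constraints hold only approximately. An identifiability theorem informs such training to the extent that it survives these errors. LeJEPA aligns the representations of correlated observations and penalizes departures from an isotropic Gaussian output law (Balestriero & LeCun, 2025). With Gaussian latent variables that share one rate, and one output for each of them, it recovers the latent state linearly and stably (Klindt et al., 2026).

Unequal rates and limited capacity make the problem harder, because nonlinear functions of a slow variable can be more predictable than a fast variable. Anonymous (2027) restored linear recovery by requiring the span of the outputs to be closed under prediction. The stable form of that result, Theorem 4(b) and Corollary E.3 there, has error $O(\delta^{1/2}+\epsilon^{1/4})$. It leaves open whether these exponents are optimal, whether the discarded variables must enter the constant, and whether slow variables must cost an exponential factor.

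We answer these questions by using the joint law of the outputs, where the earlier proof examines one output at a time. A nonlinear function that is as predictable as a latent variable can involve only slower variables. If the representation retains those slower variables, the nonlinearity changes the joint law at first order. If it omits them, the change can be delayed to second, third or fourth order. Alignment selects the first situation.

We make three contributions.

1. We prove a recovery bound of order $\delta^2+\epsilon$ for the leading subspace. It covers every standardized representation, and its constants are polynomial and independent of $d$ (Theorem 3). Exact recovery at finite penalty weights follows.
2. Under the hypotheses of the earlier stability theorem, we find the optimal exponents for every spectrum, with matching lower bounds (Theorem 4).
3. We establish the two inequalities behind the first result: a count of the sources that Gaussian outputs require, and a reverse transport inequality for triangular polynomial maps (Theorems 1 and 2).

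## 2 BACKGROUND AND MOTIVATION

When linear functions are more predictable than all nonlinear ones, stability follows from a spectral gap. Klindt et al. (2026) use this for equal Gaussian rates, and Nicollier et al. (2026) extend it to other latent geometries. Wang & Gao (2026) treat unequal rates with $m=d$, assuming that consecutive outputs are jointly Gaussian and that the encoder preserves information. Their approximate result takes the linear-readout error as an input. The closest work to ours is Anonymous (2027). We take from it the model, the closure defect, and the reduction to approximate eigenfunctions by diagonalizing the linear predictor.

That work detects nonlinearity through fourth moments, as in Nualart & Peccati (2005) and Azmoodeh et al. (2014). Our counting argument uses the classical virial identity of the harmonic oscillator to compute a covariance of squares. Such covariances are a known measure of dependence between Gaussian polynomials (Nourdin & Rosiński, 2014).

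An increasing triangular map is determined by its input and output laws (Rosenblatt, 1952; Knothe, 1957). Related quantitative results compare adapted and ordinary Wasserstein distances under regularity assumptions on kernels or densities (Blanchet et al., 2024; Acciaio et al., 2025). Eldan & Ledoux (2019) reverse the transport inequality of Talagrand (1996) up to an additive complexity term. We need a linear estimate with no additive term and a polynomial constant, and prove one for polynomial maps. Our lower bounds follow the principle that matched moments make Gaussian-smoothed laws close in $W_2$ (Chen & Niles-Weed, 2020). We give a direct proof that permits heavy tails.

## 3 SETUP

Let $Z$ and $\eta$ be independent standard Gaussian vectors in $\mathbb R^d$, and let

$$Z'=RZ+(I_d-R^2)^{1/2}\eta,\qquad R=\mathrm{diag}(\rho_1,\dots,\rho_d),\qquad 1>\rho_1\ge\dots\ge\rho_d>0 .$$

The observation is assumed to determine $Z$. An encoder is therefore a square-integrable map $h:\mathbb R^d\to\mathbb R^m$, where $1\le m<d$. It is *standardized* if $\mathbb Eh=0$ and $\mathbb E[hh^\top]=I_m$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the $L^2$ norm.

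The operator $Tf=\mathbb E[f(Z')\mid Z]$ has the orthonormal Hermite eigenbasis $\psi_\alpha$, with eigenvalues $\lambda_\alpha=\prod_i\rho_i^{\alpha_i}$. The alignment loss, Gaussian error and closure defect are

$$L(h)=\mathbb E|h(Z')-h(Z)|^2,\qquad \delta_h=W_2\big(\mathrm{Law}\,h,\mathcal N(0,I_m)\big),\qquad \epsilon_h=\min_{B\in\mathbb R^{m\times m}}\|Th-Bh\|^2 .$$

For standardized $h$, the minimum is attained at the symmetric matrix $B_h=\mathbb E[h(Z')h(Z)^\top]$, and $L(h)=2m-2\,\mathrm{tr}B_h$.

Let $P_{\ge2}$ be the projection onto Hermite degrees at least two. We measure recovery by

$$s(h)=\|P_{\ge2}h\|^2,\qquad D(h)=\min_{Q\in O(m)}\|h-QZ_{1:m}\|^2 ,$$

so that $s(h)\le D(h)$. Put $L_{\rm lin}=L(Z_{1:m})$ and $\Delta=\rho_m-\rho_{m+1}$. The cutoff is *strict* if $\Delta>0$.

In this notation, Anonymous (2027, Theorem 4(b)) assumes a floor $B_h\succeq bI_m$ and $\epsilon_h<b^2/8$, and proves

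$$s(h)=O\big(\delta_h^{1/2}+\epsilon_h^{1/4}\big).\tag{1}$$

The constant involves the $L^6$ norms of all Hermite modes in $d$ variables up to degree $\log(2/b)/\log(1/\rho_1)$. These norms grow exponentially with the degree.

## 4 SOURCE COUNTING AND TRIANGULAR RIGIDITY

A small closure defect places each predictable output near a polynomial whose spectrum lies in a short interval. This section studies what Gaussianity implies for such polynomials.

### 4.1 Counting Sources

Call a centered polynomial *narrow* if $\lambda_\alpha>\rho_1\lambda_{\alpha'}$ for every two modes $\alpha,\alpha'$ in its expansion.

**Theorem 1 (Source counting).** *Let $F=(F_1,\dots,F_k)$ consist of narrow polynomials in $Z_1,\dots,Z_n$, each of norm at most one and degree at most $K$, where $K\ge1$. Then*

$$k+s(F)\le\sqrt{kn}+5\sqrt k\,(K+n)\,\delta_F .\tag{2}$$

*Proof sketch.* Narrowness makes the covariance of $|F|^2$ and $|Z_{1:n}|^2$ equal to $2\|\nabla F\|^2$, which is at least $2\|F\|^2+2s(F)$. For Gaussian $F$, Cauchy–Schwarz bounds that covariance by $2\sqrt{kn}$. Appendix B supplies the error term.

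Nearly Gaussian narrow outputs thus need at least as many sources as outputs, and they are nearly linear when the two numbers agree.

### 4.2 Triangular Maps

For $k=n$, Theorem 1 bounds $s(F)$ by a multiple of $\delta_F$. The next result will improve this to a multiple of $\delta_F^2$.

**Theorem 2 (Triangular rigidity).** *Let $X\sim\mathcal N(0,I_m)$ and $K\ge1$. Let $v:\mathbb R^m\to\mathbb R^m$ be a polynomial map of degree at most $K$ such that $v_j$ depends only on $x_1,\dots,x_{j-1}$. For an absolute constant $C$,*

$$\|v(X)\|^2\le C\,mK^4(K+m)^3\,\delta_{X+v(X)}^2 .\tag{3}$$

*Proof sketch.* We test whether output $j$ is correlated with a function of the earlier outputs. The test is switched off once the earlier shifts or their derivatives become large, which keeps the relevant inverse Jacobian bounded. Integration by parts and a Gaussian tail estimate show that the test still detects an inverse-polynomial fraction of $\|v\|^2$. The proof is in Appendix C.

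The relative entropy of $X+v(X)$ with respect to $X$ is $\|v\|^2/2$, so (3) reverses Talagrand's inequality on this class. It does not require $v$ to be small.

## 5 SHARP LINEAR RECOVERY

We first treat recovery of the leading subspace, and then representations that satisfy only a predictability floor.

### 5.1 Dimension-Free Recovery of the Target

For $\rho_{m+1}<b<1$, define

$$K=\left\lceil\frac{\log(2/b)}{\log(1/\rho_1)}\right\rceil,\qquad \kappa=\frac{\min\{b-\rho_{m+1},\,b(1-\rho_1)\}}{6m},\qquad \Lambda=C_*m^2K^4(K+m)^5,\tag{4}$$

where $C_*\ge1$ is a sufficiently large absolute constant. Write $\mathcal E(h)=\delta_h^2+\epsilon_h/\kappa^2$.

**Theorem 3 (Dimension-free recovery).** *Let $h$ be standardized.*

*(a) Recovery from a floor. If $B_h\succeq bI_m$ with $\rho_{m+1}<b<1$, then*

$$D(h)\le\Lambda\,\mathcal E(h).\tag{5}$$

*(b) Recovery without a floor. Suppose $\Delta>0$, and use $b=(\rho_m+\rho_{m+1})/2$ in (4). With no further assumption on $h$,*

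$$\frac{\Delta}{20}\,D(h)\le L(h)-L_{\rm lin}+\Lambda\,\mathcal E(h).\tag{6}$$

*If moreover $L(h)<L_{\rm lin}+\Delta/4$, then (5) holds.*

*Proof sketch.* Under the floor in (a), the outputs are close to narrow polynomials in $Z_{1:m}$. Theorem 1 makes their linear part nearly orthogonal. Their nonlinear part is triangular in suitable coordinates, so Theorem 2 applies. For (b), Theorem 1 with $n=j-1$ shows that the $j$-th eigenvalue of $B_h$ cannot appreciably exceed $\rho_j$. The other outputs then cannot compensate for one that falls below the floor. Appendix D gives the details.

The constants involve only $m,\rho_1,\rho_m,\rho_{m+1}$ and $b$, and ties among the retained rates are allowed. The difference $L(h)-L_{\rm lin}$ in (6) may be negative. The inequality therefore also limits how much alignment an encoder can gain by violating the constraints. This has the following consequence for unwhitened encoders.

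**Corollary 1 (Exact recovery at finite weights).** *In the setting of Theorem 3(b), let $\lambda_G\ge2\Lambda$ and $\lambda_Z\ge2\Lambda/\kappa^2$. Over all square-integrable $f:\mathbb R^d\to\mathbb R^m$, the minimizers of $L(f)+\lambda_G\delta_f^2+\lambda_Z\epsilon_f$ are exactly*

$$f=Q\,\mathrm{diag}(a_1,\dots,a_m)Z_{1:m},\qquad Q\in O(m),\qquad a_j=\frac{\lambda_G}{\lambda_G+2(1-\rho_j)} .$$

### 5.2 Optimal Rates under an Arbitrary Floor

A lower floor admits linear subspaces that omit slow variables. Fix $0<b<\rho_m$ different from every $\rho_i$. The cutoff need not be strict. The best possible bound in (1) is

$$\Omega(\delta,\epsilon)=\sup\{s(h):\ h\text{ standardized},\ B_h\succeq bI_m,\ \delta_h\le\delta,\ \epsilon_h\le\epsilon\}.$$

A *resonance* of $j$ is a multi-index $\alpha$ of degree at least two with $\lambda_\alpha=\rho_j$. Call $J\subset\{1,\dots,d\}$ *admissible* if it has $m$ elements and $\rho_j>b$ for all $j\in J$. Let $r(J)$ be the number of the first statement below that holds.

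1. Every resonance of every $j\in J$ is supported in $J$.
2. Every resonance of every $j\in J$ has support meeting $J$.
3. Each $j\in J$ has at most one resonance supported in $J^c$, and every such resonance has only even entries.
4. None of the above.

Let $r$ be the maximum of $r(J)$ over admissible sets.

**Theorem 4 (Optimal stability exponents).** *For all sufficiently small $\delta,\epsilon\ge0$,*

$$\Omega(\delta,\epsilon)\asymp\begin{cases}\epsilon,&\text{if no $j$ with $\rho_j>b$ has a resonance},\\ \delta^{2/r}+\epsilon^{1/r},&\text{otherwise}.\end{cases}\tag{7}$$

*The implied constants and the smallness threshold depend on $m$, $R$ and $b$.*

*Proof sketch.* A representation with small errors is close to $Z_J$ plus a resonant perturbation. In the four cases, this perturbation is detected by a conditional mean, a covariance of squares, a third moment or a fourth moment. For the lower bounds we rotate one coordinate towards a resonant polynomial by an angle $t$. This creates nonlinear energy $\sin^2t$ and moves the output law by only $O(t^r)$. Appendix E contains both arguments.

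If $b$ equals one of the rates, the upper bound applies after lowering $b$ slightly. The exponents in (1) are thus optimal when $r=4$, and Theorem 4 improves them in every other case.

## 6 EXAMPLES

All five regimes of Theorem 4 occur with $m=2$.

| Rates | Floor $b$ | Resonance | Order of $\Omega$ |
|---|---|---|---|
| $(0.98,0.20,0.10,0.05)$ | $0.15$ | none | $\epsilon$ |
| $(0.9,0.729,0.5)$ | $0.6$ | $\rho_2=\rho_1^3$ | $\delta^2+\epsilon$ |
| $(0.9,0.85,0.765)$ | $0.7$ | $\rho_3=\rho_1\rho_2$ | $\delta+\epsilon^{1/2}$ |
| $(0.9,0.85,0.81)$ | $0.7$ | $\rho_3=\rho_1^2$ | $\delta^{2/3}+\epsilon^{1/3}$ |
| $(0.9,0.729,0.5)$ | any $b<0.5$ | $\rho_2=\rho_1^3$ | $\delta^{1/2}+\epsilon^{1/4}$ |

The first row is the main experimental spectrum of Anonymous (2027). The second shows that both exponents in (5) are optimal. The last shows that the threshold $\rho_{m+1}$ in Theorem 3(a) cannot be lowered.

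Independence of $d$ also fails for low floors. Let all rates equal $\rho$, and let each output be a normalized sum of $Z_i^2-1$ over its own block of $\lfloor d/m\rfloor$ variables. Then $B_h=\rho^2I_m$, $\epsilon_h=0$ and $s(h)=m$, while $\delta_h\to0$ as $d\to\infty$ by the central limit theorem.

## 7 CONCLUSION

Gaussianity, closure and alignment recover the leading latent subspace at the optimal rate $\delta^2+\epsilon$, however many latent variables are discarded. Slower rates arise only from resonances that involve omitted variables, and Theorem 4 lists all of them. These are population results, with Gaussian error measured in $W_2$ as in (1). They do not address finite samples or the sliced statistic used in training. We have not optimized the polynomial $\Lambda$, and it is too large to prescribe practical weights.

## A MATHEMATICAL FOUNDATIONS

In Appendices A–D, the letters $c,C$ denote positive absolute constants that may change between lines.

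### A.1 Gaussian Estimates

The number operator $\mathsf N=\sum_i(z_i\partial_i-\partial_i^2)$ multiplies each Hermite mode by its degree and satisfies $\mathbb E[g\,\mathsf Nf]=\mathbb E[\nabla g\cdot\nabla f]$. For a scalar or vector polynomial $f$ of degree at most $K$,

$$\|\nabla^kf\|^2\le K^k\|f\|^2,\qquad \|\mathsf Nf\|\le K\|f\|,\qquad \mathbb E|f|^4\le9^K\|f\|^4 .\tag{8}$$

The first two bounds follow from the Hermite expansion. The third is hypercontractivity (Janson, 1997, Chapter 5), extended to vectors by Minkowski's inequality. We also use Gaussian concentration: $\mathbb P(|X|>\sqrt m+t)\le e^{-t^2/2}$ for $X\sim\mathcal N(0,I_m)$ and $t\ge0$.

### A.2 Distances

The error $\delta_F$ is defined in the same way in every output dimension. It is 1-Lipschitz in $F\in L^2$, is invariant under output rotations, and does not increase when coordinates are dropped. On an enlarged probability space there is a standard Gaussian $G$ with $\|F-G\|=\delta_F$.

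For standardized $h$, write $h=MZ_{1:m}+h^\perp$ with $M=\mathbb E[hZ_{1:m}^\top]$. The singular values of $M$ lie in $[0,1]$, and $D(h)$ equals $2m$ minus twice their sum. Hence

$$\|h^\perp\|^2\le D(h)\le2\|h^\perp\|^2\le2m.\tag{9}$$

If $u$ is standardized, Bessel's inequality gives $|\mathbb E[(F-u)u^\top]|\le\|F-u\|$. Therefore

$$|\mathbb E[FF^\top]-I_m|\le2\|F-u\|+\|F-u\|^2.\tag{10}$$

### A.3 Approximate Eigenfunctions

Given standardized $h$, rotate its outputs to obtain $u$ with $B_u=\mathrm{diag}(\beta_1,\dots,\beta_m)$ and $1\ge\beta_1\ge\dots\ge\beta_m\ge0$. The rotation preserves $L$, $\delta$, $\epsilon$, $s$ and $D$, and

$$\sum_j\|(T-\beta_j)u_j\|^2=\epsilon_h.\tag{11}$$

## B SOURCE COUNTING

**Lemma B.1 (Virial identity).** *If $f$ is narrow, then $\mathbb E[f^2(Z_i^2-1)]=2\|\partial_if\|^2$ for every $i$.*

*Proof.* Write $f=\sum c_\alpha\psi_\alpha$. The expectation $\mathbb E[\psi_\alpha\psi_{\alpha'}(Z_i^2-1)]$ vanishes unless $\alpha$ and $\alpha'$ agree outside coordinate $i$. If they agree there and $\alpha_i>\alpha_i'$, then $\lambda_\alpha\le\rho_1\lambda_{\alpha'}$, which narrowness excludes. For $\alpha=\alpha'$, the Hermite recurrence gives the value $2\alpha_i$. Finally, $\sum\alpha_ic_\alpha^2=\|\partial_if\|^2$. □

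*Proof of Theorem 1.* If $n=0$, then $F=0$ and $\delta_F=\sqrt k$, so (2) holds. Let $n\ge1$, $X=Z_{1:n}$ and $S=|X|^2-n$. Choose $G\sim\mathcal N(0,I_k)$ with $\|F-G\|=\delta_F$. By Lemma B.1 and $\mathbb ES=0$,

$$2\|\nabla F\|^2=\mathbb E[(|G|^2-k)S]+\mathbb E[(F-G)\cdot(F+G)S]\le2\sqrt{kn}+\delta_F(\|SF\|+\|SG\|).$$

For $f$ of degree at most $K$, integration by parts gives

$$\mathbb E[|X|^2f^2]=n\|f\|^2+2\mathbb E[fX\cdot\nabla f]\le(n+2K)\|f\|^2+\tfrac12\mathbb E[|X|^2f^2].$$

Thus $\||X|f\|^2\le(2n+4K)\|f\|^2$. Applying this also to each $X_if$ gives $\||X|^2f\|\le(2n+4K+2)\|f\|$. It follows that $\|SF\|\le5\sqrt k(K+n)$.

By (8) and $\mathbb E|G|^4\le3k^2$, we have $\|SG\|\le3\sqrt{2n}\cdot3^{1/4}\sqrt k\le3\sqrt k(K+n)$. Hence

$$\|\nabla F\|^2\le\sqrt{kn}+4\sqrt k(K+n)\delta_F .$$

Since $F$ is centered, $\|\nabla F\|^2\ge\|F\|^2+s(F)\ge k-2\sqrt k\,\delta_F+s(F)$. Combining the two bounds and using $K+n\ge2$ proves (2). □

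## C TRIANGULAR RIGIDITY

We prove Theorem 2. Put $\Phi(x)=x+v(x)$, $\nu=\|v\|$ and $\theta=\delta_{\Phi(X)}$. Choose a standard Gaussian $G$ with $\|\Phi(X)-G\|=\theta$. Solving for one coordinate at a time shows that $\Phi$ has a polynomial inverse, and that $x_{<j}$ is a function of $\Phi(x)_{<j}$.

### C.1 A Local Measure of Size

Let $\ell\ge\sqrt{2K}$, to be fixed at the end. Define

$$q_j=\sum_{k\ge0}\ell^{2-2k}|\nabla^kv_j|^2,\qquad \sigma_j=\sum_{i\le j}q_i,\qquad t_j=\frac{q_j}{1+q_j},\qquad \mu=\min\{\sigma_m,1\},$$

with $\sigma_0=0$, and let $p=\mathbb E\mu(X)$. The functions $q_j,\sigma_j,t_j$ depend only on $x_{<j}$.

Cauchy–Schwarz gives $|\nabla q_j|\le2\ell q_j$. Consequently $q_j$, $\sigma_j$, $t_j$ and $\mu$ each change by a factor of at most $e^{2\ell|x-y|}$ between two points $x$ and $y$.

For $0<a\le1$,

$$\frac a2\,\mu\le\sum_jt_j\mathbf 1\{\sigma_{j-1}\le a\}\le2\mu.\tag{12}$$

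To see this, let $k\le m$ be the last index with $\sigma_{k-1}\le a$. The sum is at most $\sigma_m$, and also at most $\sigma_{k-1}+1\le2$. It is at least $\sigma_k/(1+\sigma_k)\ge\frac12\min\{\sigma_k,1\}$, and either $k=m$ or $\sigma_k>a$.

### C.2 The Test Function

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1/8]$ and zero on $[1/4,\infty)$. Set

$$f_j=\frac{\ell v_j\,\chi(\sigma_{j-1})}{\sqrt{1+q_j}},\qquad g_j=f_j\circ\Phi^{-1},\qquad \phi(y)=\sum_j\tanh(y_j)\,g_j(y).$$

Both $f_j$ and $g_j$ depend only on the first $j-1$ coordinates. In particular, $\mathbb E\phi(G)=0$.

Since $\ell^2v_j^2+|\nabla v_j|^2\le q_j$, differentiation gives

$$f_j^2+\ell^{-2}|\nabla f_j|^2\le Ct_j\mathbf 1\{\sigma_{j-1}\le1/4\}.\tag{13}$$

Let $y=\Phi(x)$ and suppose $\sigma_{j-1}(x)\le1/4$. Then $|y_{<j}-x_{<j}|\le1/(2\ell)$, so $t_j(x)\le e\,t_j(y)$ and $\sigma_{j-1}(y)\le e/4<1$. Also $|\nabla v_{<j}(x)|\le1/2$, so the inverse Jacobian of $x_{<j}\mapsto y_{<j}$ has operator norm at most two. It follows that, for every $y$,

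$$g_j(y)^2+\ell^{-2}|\nabla g_j(y)|^2\le Ct_j(y)\mathbf 1\{\sigma_{j-1}(y)\le1\}.$$

Summing this bound and (13) over $j$, and using (12), gives

$$|\phi(y)|+\ell^{-1}|\nabla\phi(y)|\le C\sqrt{m\mu(y)},\qquad |\phi(\Phi(x))|\le C\sqrt{m\mu(x)} .$$

For arbitrary $x$ and $y$ we deduce

$$|\phi(\Phi(x))-\phi(y)|\le C\ell\sqrt m\,|\Phi(x)-y|\big(\sqrt{\mu(x)}+\sqrt{\mu(y)}\big).$$

Indeed, if $|\Phi(x)-y|\le1/\ell$, integrate $\nabla\phi$ along the segment, on which $\mu\le e^2\mu(y)$. Otherwise bound the two values of $\phi$ separately. Taking $(x,y)=(X,G)$ and applying Cauchy–Schwarz yields

$$\mathbb E\phi(\Phi(X))\le C\ell\sqrt{mp}\,\theta .$$

For a lower bound, let $\zeta(a)=\mathbb E\tanh(X_1+a)$. This function is odd and increasing, with $\zeta'(0)>0$, so $a\zeta(a)\ge ca^2/\sqrt{1+a^2}$. Conditioning on $X_{<j}$ and using $v_j^2\le q_j$, we obtain

$$\mathbb E\phi(\Phi(X))=\sum_j\mathbb E[f_j\zeta(v_j)]\ge\frac{cP}{\ell},\qquad P:=\sum_j\mathbb E\Big[\frac{\ell^2v_j^2}{1+q_j}\mathbf 1\{\sigma_{j-1}\le1/8\}\Big].$$

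Therefore

$$P\le C\ell^2\sqrt{mp}\,\theta.\tag{14}$$

### C.3 Controlling the Derivatives

Let $\pi_j=\chi(2\sigma_{j-1})/(1+q_j)$. Then

$$0\le\pi_j\le\frac{\mathbf 1\{\sigma_{j-1}\le1/8\}}{1+q_j},\qquad |\nabla\pi_j|\le C\ell\,\frac{\mathbf 1\{\sigma_{j-1}\le1/8\}}{1+q_j}.$$

By (12) with $a=1/16$, we have $p/32\le\sum_j\mathbb E[\pi_jq_j]$. Expand $q_j$ by derivative order. The terms of order zero contribute at most $P$. By (8) and $\ell^2\ge2K$, the terms of order at least two contribute at most $2K^2\nu^2/\ell^2$. For order one, integration by parts, Cauchy–Schwarz, (8) and (12) give

$$\sum_j\mathbb E[\pi_j|\nabla v_j|^2]=\sum_j\mathbb E[\pi_jv_j\mathsf Nv_j-v_j\nabla v_j\cdot\nabla\pi_j]\le\frac{K\nu}{\ell}\sqrt P+C\sqrt{Pp}.$$

Young's inequality yields $p\le C(P+K^2\nu^2/\ell^2)$. Inserting (14) and applying Young's inequality again gives

$$p\le C\big(m\ell^4\theta^2+K^2\nu^2/\ell^2\big).\tag{15}$$

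### C.4 Removing the Truncation

We claim that

$$\nu^2\le C(K+m)p+C\theta^2.\tag{16}$$

Note that $\mathbb E\min\{|v|^2,1\}\le p$. If $9^K\nu^2\le1/2$, then (8) gives $\nu^2\le p+\mathbb E|v|^4\le p+\nu^2/2$, and the claim follows.

Otherwise $\nu>3^{-K}/\sqrt2$. Put $a=\sqrt m+4\sqrt K$. Gaussian concentration gives $\|(|X|-a)_+\|\le\sqrt2e^{-4K}\le\nu/4$, and the same holds for $G$. Since $v=(\Phi(X)-G)+G-X$,

$$|v|\le\min\{|v|,2a\}+|\Phi(X)-G|+(|G|-a)_++(|X|-a)_+ .$$

Taking norms gives $\nu\le2a\sqrt p+\theta+\nu/2$, which proves (16).

Substitute (15) into (16), and take $\ell^2$ to be a sufficiently large absolute multiple of $K^2(K+m)$. The term in $\nu^2$ on the right is then at most $\nu^2/2$. What remains is $\nu^2\le CmK^4(K+m)^3\theta^2$. □

## D DIMENSION-FREE RECOVERY

### D.1 Spectral Localization

Take $u$ and $\beta_j$ from Appendix A.3. Let $F_j$ be the projection of $u_j$ onto the modes with $|\lambda_\alpha-\beta_j|\le\kappa$. Put

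$$\theta=\delta_h+\sqrt{\epsilon_h}/\kappa,\qquad \omega=5\sqrt m(K+m)\theta ,$$

so that $\theta^2\le2\mathcal E(h)$ and $\theta\le\omega/10$. By (11), $\|u-F\|\le\sqrt{\epsilon_h}/\kappa$. Every subvector of $F$ therefore has Gaussian error at most $\theta$.

Suppose $\beta_j\ge b$. The definition of $\kappa$ gives

$$\rho_1(\beta_j+\kappa)<\beta_j-\kappa,\qquad \beta_j-\kappa>\max\{\rho_{m+1},b/2\}.\tag{17}$$

The first inequality makes $F_j$ narrow. A mode of degree $n$ has eigenvalue at most $\rho_1^n$, so the second bounds the degree of $F_j$ by $K$. Every variable $Z_i$ occurring in $F_j$ has $\rho_i\ge\beta_j-\kappa$, and in particular $i\le m$.

### D.2 Proof of Theorem 3(a)

If $\omega>1/4$, then $D(h)\le2m\le32m\omega^2$, which suffices. Assume $\omega\le1/4$.

All $\beta_j$ are at least $b$, so $F=AZ_{1:m}+v$ with $A\in\mathbb R^{m\times m}$ and $v=P_{\ge2}F$. Theorem 1 with $k=n=m$ gives $\|v\|^2\le\omega$. Since $AA^\top=\mathbb E[FF^\top]-\mathbb E[vv^\top]$, inequality (10) gives

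$$|AA^\top-I_m|\le3\theta+\omega\le2\omega\le1/2 .$$

Factor $A=UO$, with $O$ orthogonal and $U$ upper triangular with positive diagonal. Then $\|U^{-1}\|_{\rm op}\le\sqrt2$ and $U-U^{-\top}=(AA^\top-I_m)U^{-\top}$. The matrix $U^{-\top}$ is lower triangular, and $|a-1|\le|a-a^{-1}|$ for $a>0$. Comparing entries gives

$$|U-I_m|\le|U-U^{-\top}|\le3\omega .$$

Set $X=OZ_{1:m}$, so that $\|F-(X+v)\|\le3\omega$.

We check that $v$ is triangular in $X$. Suppose $Z_i$ occurs in a mode $\alpha$ of $v_j$. This mode has degree at least two, so $\beta_j-\kappa\le\lambda_\alpha\le\rho_1\rho_i$. By (17), $\rho_i>\beta_j+\kappa\ge\beta_k+\kappa$ for all $k\ge j$. Hence $A_{ki}=0$ for $k\ge j$. Since $O=U^{-1}A$ and $U^{-1}$ is upper triangular, also $O_{ki}=0$ for $k\ge j$. Thus $Z_i=\sum_{k<j}O_{ki}X_k$, as required.

Theorem 2 now applies with $\delta_{X+v}\le\theta+3\omega\le4\omega$. We conclude that

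$$D(h)\le\|u-X\|^2\le(4\omega+\|v\|)^2\le Cm^2K^4(K+m)^5\theta^2.\tag{18}$$

This proves (5). □

### D.3 Proof of Theorem 3(b)

We prove a weighted form. For all $c_1,\dots,c_m\in[1/2,3/2]$,

$$\frac\Delta{20}D(h)\le\Xi+\Lambda\mathcal E(h),\qquad \Xi:=2\sum_jc_j(\rho_j-\beta_j).\tag{19}$$

Taking every $c_j=1$ gives (6). Let $k$ be the number of indices with $\beta_j\ge b$.

*Case 1: $\omega\ge1/2$.* Here $D(h)\le2m$ and $-\Xi\le3m$. Both are at most $12m\omega^2$, so (5) and (19) hold.

*Case 2: $\omega<1/2$ and $k=m$.* The bound (18) applies, because its proof covers every $\omega$. The span of $Z_{1:m}$ and its orthogonal complement are invariant under $T$. In the notation of (9),

$$B_h=M\,\mathrm{diag}(\rho_1,\dots,\rho_m)M^\top+\mathbb E[(Th^\perp)(h^\perp)^\top].$$

Since $M$ is a contraction, the $j$-th eigenvalue of the first matrix is at most $\rho_j$. The second matrix is positive semidefinite with trace at most $D(h)$. Adding it raises the ordered eigenvalues by nonnegative amounts that sum to this trace. Hence $\sum_j(\beta_j-\rho_j)_+\le D(h)$, and so $-\Xi\le3D(h)$. For $C_*$ large enough, (18) gives both (5) and (19).

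*Case 3: $\omega<1/2$ and $k<m$.* We first show that $\beta_j\le\rho_j+\kappa$ for every $j$. If this fails for some $j$, then $\beta_1,\dots,\beta_j>\rho_j+\kappa>b$. By Appendix D.1, $F_1,\dots,F_j$ are then narrow polynomials in $Z_1,\dots,Z_{j-1}$. Theorem 1 gives $j\le\sqrt{j(j-1)}+\omega<j$, a contradiction.

For $j>k$ we have $\rho_j-\beta_j\ge\Delta/2$. Since $m\kappa\le\Delta/12$,

$$\Xi\ge(m-k)\Delta/2-3m\kappa\ge(m-k)\Delta/4.\tag{20}$$

If $k\ge1$, Theorem 1 applied to $F_1,\dots,F_k$ with $n=m$ gives

$$\sum_{j\le k}s(F_j)\le\sqrt{km}-k+\omega\le\frac{m-k}2+\frac12 .$$

The final bound is trivial if $k=0$. For $j\le k$, the function $u_j-F_j$ is orthogonal to $P_{\ge2}F_j$. The squared distance from $u_j$ to $\mathrm{span}(Z_{1:m})$ is therefore at most $\|u_j-F_j\|^2+s(F_j)$. For $j>k$ it is at most one. By (9),

$$D(h)\le3(m-k)+1+2\theta^2\le5(m-k).$$

Together with (20), this proves (19).

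Finally, if $L(h)<L_{\rm lin}+\Delta/4$, then (20) with unit weights excludes Case 3, and (5) holds in the other two cases. □

### D.4 Proof of Corollary 1

Denote the objective by $\mathcal L$. Since $\mathcal L(Z_{1:m})\le2m$, we need only consider $f$ with $\mathcal L(f)\le2m$.

Write $f=\mathbb Ef+Sh$, where $S=\mathrm{Cov}(f)^{1/2}$ and $h$ is standardized. If $S$ is singular, complete $h$ with additional centered orthonormal functions. Let $s_1\ge\dots\ge s_m$ be the eigenvalues of $S$. For every coupling with a standard Gaussian $G$, expanding both sides shows that

$$\mathbb E|f-G|^2=|\mathbb Ef|^2+|S-I_m|^2+\mathbb E[(h-G)^\top S(h-G)].$$

Hence $\delta_f^2\ge|\mathbb Ef|^2+|S-I_m|^2+s_m\delta_h^2$. Because $\lambda_G\ge2\Lambda\ge50m$, every $s_j$ lies in $[4/5,6/5]$.

Discarding the constant part of $Tf-Bf$ gives $\epsilon_f\ge s_m^2\epsilon_h$. Von Neumann's trace inequality gives

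$$L(f)=2\,\mathrm{tr}[S^2(I_m-B_h)]\ge2\sum_js_j^2(1-\beta_j).$$

Applying (19) with $c_j=s_j^2$, we obtain

$$\mathcal L(f)\ge\lambda_G|\mathbb Ef|^2+\frac\Delta{20}D(h)+\sum_j\big[2(1-\rho_j)s_j^2+\lambda_G(s_j-1)^2\big].$$

The $j$-th bracket is minimized at $a_j$, and the maps in the corollary attain the sum of these minima. Every minimizer thus has $\mathbb Ef=0$ and $D(h)=0$. By polar decomposition it equals $QVZ_{1:m}$, with $Q$ orthogonal and $V$ symmetric positive definite. For such a map,

$$\mathcal L=\sum_{i,j}\big[2(1-\rho_i)V_{ij}^2+\lambda_G(V_{ij}-\mathbf 1\{i=j\})^2\big],$$

whose unique minimizer is $V=\mathrm{diag}(a_1,\dots,a_m)$. □

## E OPTIMAL RATES

We prove Theorem 4. Constants in this appendix may depend on $m$, $R$ and $b$.

### E.1 Reduction to Resonant Perturbations

Let $h$ be feasible in the definition of $\Omega(\delta,\epsilon)$, and suppose $\theta=\delta+\sqrt\epsilon$ is small. Take $u$ and $\beta_j$ from Appendix A.3.

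Only finitely many $\lambda_\alpha$ exceed $b/2$. By (11), each $\beta_j$ is therefore within $\sqrt\epsilon$ of an eigenvalue $\lambda^{(j)}\ge b$ of $T$ on centered functions, and at distance at least $c$ from all other eigenvalues. Let $F_j$ be the projection of $u_j$ onto that eigenspace. Then $\|u-F\|=O(\sqrt\epsilon)$.

Write $F=AZ+v$ with $v=P_{\ge2}F$, and put $\nu=\|v\|$. We have

$$s(h)=O(\nu^2+\epsilon).\tag{21}$$

The polynomial $F$ has bounded degree and norm, so each of its moments is bounded. An optimal coupling with a standard Gaussian $G$ and Cauchy–Schwarz give, for each fixed polynomial $p$,

$$\mathbb Ep(F)=\mathbb Ep(G)+O(\theta).\tag{22}$$

We first show that $\nu^4=O(\theta)$. This step is a variant of Lemma D.1 of Anonymous (2027) and uses the spectral argument of Azmoodeh et al. (2014). Put

$$w_i=-\log\rho_i,\qquad \mathcal A=\sum_iw_i(z_i\partial_i-\partial_i^2),\qquad f=F_j,\qquad a=-\log\lambda^{(j)},$$

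so that $\mathcal Af=af$. Integration by parts gives

$$\mathbb E[f^2\mathcal A(f^2)]=4\sum_iw_i\mathbb E[f^2(\partial_if)^2]=\tfrac43a\,\mathbb Ef^4.$$

A product $\psi_\alpha\psi_{\alpha'}$ contains only modes bounded entrywise by $\alpha+\alpha'$. Hence $2a-\mathcal A$ is nonnegative on every mode of $f^2$. Keep only the constant mode and the modes $\psi_{2e_i}$, whose coefficients are given by Lemma B.1. This yields

$$\tfrac23a\,\mathbb Ef^4=\mathbb E[f^2(2a-\mathcal A)f^2]\ge2a\|f\|^4+4\sum_i(a-w_i)\|\partial_if\|^4 .$$

Variables in the linear part of $f$ have $w_i=a$, while those in $v_j$ have $w_i\le a-w_1$. Thus $\mathbb Ef^4-3\|f\|^4\ge c\|v_j\|^4$, and (22) gives

$$\nu^4=O(\theta).\tag{23}$$

By (10), $AA^\top=I_m+O(\theta+\nu^2)$. Every row of $A$ is therefore nonzero, so every $\lambda^{(j)}$ is a rate above $b$. If none of these rates has a resonance, then $v=0$, and (21) gives $s(h)=O(\epsilon)$.

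In general, rows of $A$ that belong to different rates are orthogonal. The rows of $(AA^\top)^{-1/2}A$ are thus orthonormal eigenvectors of $R$. Orthogonal changes of latent coordinates that commute with $R$ preserve the model. After such a change, we may assume $(AA^\top)^{-1/2}AZ=Z_J$ for an admissible $J$. We index the outputs by $J$.

Now $F=Z_J+O(\nu+\theta)$ in every fixed $L^q$ with $q<\infty$, and $v_j$ is a combination of the resonances of $j$. The linear part of $F_j$ uses only variables of rate $\rho_j$. It is therefore independent of the collection formed by $v_j$ and all $F_i$ with $\rho_i>\rho_j$.

### E.2 Upper Bounds

By (21), it suffices to prove $\nu^{r(J)}=O(\theta)$. For $r(J)=4$ this is (23). In the other cases, (23) makes $\nu$ small, so higher powers of $\nu$ can be absorbed.

*First order.* Suppose $r(J)=1$, and let $\alpha$ be a resonance of $j\in J$. Its support consists of indices $i\in J$ with $\rho_i>\rho_j$. Write $\psi_\alpha(F)$ for $\psi_\alpha$ with each $Z_i$ replaced by $F_i$. By (22) and independence,

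$$O(\theta)=\mathbb E[F_j\psi_\alpha(F)]=\mathbb E[v_j\psi_\alpha(F)]=\mathbb E[v_j\psi_\alpha(Z)]+O(\nu^2+\theta).$$

These are all the coefficients of $v$. Hence $\nu=O(\theta+\nu^2)$, and so $\nu=O(\theta)$.

*Second order.* Let $J$ be arbitrary, and take $i,j\in J$ with $\rho_i>\rho_j$. By (22), independence and Lemma B.1,

$$O(\theta)=\mathrm{Cov}(F_j^2,F_i^2)=\mathrm{Cov}(v_j^2,F_i^2)=2\|\partial_iv_j\|^2+O(\nu^3+\theta).$$

If $\rho_i\le\rho_j$, then $\partial_iv_j=0$. Put $\bar v=\mathbb E[v\mid Z_{J^c}]$. The Hermite expansion gives

$$\|v-\bar v\|^2\le\sum_{i\in J}\|\partial_iv\|^2=O(\theta+\nu^3).\tag{24}$$

If $r(J)=2$, then $\bar v=0$, and so $\nu^2=O(\theta)$.

*Third order.* If $r(J)=3$, each $\bar v_j$ is zero or a multiple of one mode $\psi_\alpha$ with even entries. Such a mode has $\mathbb E\psi_\alpha^3>0$, because the monic Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_{2k}(Z_1)^3=((2k)!/k!)^3$. By (22) and independence,

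$$O(\theta)=\mathbb EF_j^3=\mathbb Ev_j^3=\mathbb E\bar v_j^3+O(\nu^2\|v-\bar v\|).$$

Thus $\|\bar v\|^3=O(\theta+\nu^2\|v-\bar v\|)$. Since $\|v-\bar v\|\le\nu$, the same bound holds for $\nu^3$. Using (24) and $\nu^2\sqrt\theta\le\theta+\nu^4$, we get $\nu^3=O(\theta+\nu^{7/2})$. Hence $\nu^3=O(\theta)$.

### E.3 Lower Bounds

The function $\Omega$ is nondecreasing in each argument, so it suffices to bound $\Omega(\delta,0)$ and $\Omega(0,\epsilon)$ from below.

*A bound for every spectrum.* Obtain $h$ from $Z_{1:m}$ by reversing the sign of $Z_1$ on $\{|Z_1|<t\}$. This map is exactly Gaussian, and $\tau=\|h-Z_{1:m}\|^2$ increases continuously from zero with $t$. We have $s(h)=\tau-\tau^2/4$. We also have $\epsilon_h\le\tau$, since $T-\rho_1$ is a contraction that annihilates $Z_1$. The floor holds for small $\tau$. Therefore $\Omega(0,\epsilon)\ge c\epsilon$, which completes the case without resonances.

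*Resonant rotations.* The following family extends a scalar example of Anonymous (2027, Appendix F.8). Choose an admissible $J$ with $r(J)=r$, an index $j\in J$, and a unit-norm combination $H$ of the resonances of $j$, as follows.

- If $r=1$, choose $J$ to contain an index with a resonance, and let $H$ be that mode.
- If $r=2$, let $H$ be a mode not supported in $J$.
- If $r=3$, let $H$ be a mode supported in $J^c$.
- If $r=4$, let $H$ depend only on $Z_{J^c}$ and satisfy $\mathbb EH^3=0$.

The last choice is possible for the following reason. A resonance supported in $J^c$ with an odd entry has zero third moment by symmetry. If there is no such resonance, then some $j\in J$ has two resonances supported in $J^c$. The odd continuous function $H\mapsto\mathbb EH^3$ vanishes somewhere on the unit circle of their span.

In every case $H$ does not involve $Z_j$. Let $h^t$ be $Z_J$ with its $j$-th coordinate replaced by

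$$Y_t=Z_j\cos t+H\sin t,\qquad 0\le t\le\pi/4 .$$

This map is standardized and satisfies the floor. Moreover $\epsilon_{h^t}=0$ and $s(h^t)=\sin^2t$. We claim that

$$\delta_{h^t}\le Ct^r.\tag{25}$$

For $r=1$, couple $h^t$ with $Z_J$. For $r\ge2$ we have $\mathbb E[H\mid Z_J]=0$, and we iterate integration by parts as in Nourdin & Peccati (2010). Let $\nabla_*$ and $\mathsf N_*$ act on the variables $Z_{J^c}$. For a polynomial $P$ not involving $Z_j$, define

$$\Gamma P=\nabla_*H\cdot\nabla_*\mathsf N_*^{-1}\big(P-\mathbb E[P\mid Z_J]\big).$$

This is again a polynomial not involving $Z_j$. Let $f$ be smooth and compactly supported, and let primes denote derivatives in its $j$-th argument. Gaussian integration by parts gives

$$\mathbb E[Z_jf(h^t)]=\cos t\;\mathbb Ef'(h^t),\qquad \mathbb E[Pf(h^t)]=\sin t\;\mathbb E[(\Gamma P)f'(h^t)]\quad\text{if }\mathbb E[P\mid Z_J]=0.$$

Set $P_1=\Gamma H-1$, $P_2=\Gamma P_1$ and $P_3=\Gamma P_2$. Since $\dot Y_t=H\cos t-Z_j\sin t$,

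$$\mathbb E[\dot Y_tf(h^t)]=\cos t\,\sin t\;\mathbb E[P_1f'(h^t)].$$

If $r\ge3$, the $P_k$ depend only on $Z_{J^c}$, and $\mathbb EP_1=\mathbb EH^2-1=0$. If $r=4$, also $\mathbb EP_2=\mathbb E[HP_1]=\frac12\mathbb EH^3=0$. We may therefore integrate by parts $r-2$ more times in $Z_{J^c}$, and then $r-1$ times in $Z_j$:

$$\begin{aligned}\mathbb E[\dot Y_tf(h^t)]&=\cos t\,\sin^{r-1}t\;\mathbb E[P_{r-1}f^{(r-1)}(h^t)]\\&=\cos t\,\tan^{r-1}t\;\mathbb E[P_{r-1}\mathrm{He}_{r-1}(Z_j)f(h^t)].\end{aligned}$$

It follows that $\|\mathbb E[\dot h^t\mid h^t]\|\le Ct^{r-1}$.

The laws of $h^t$ solve the continuity equation with velocity $\mathbb E[\dot h^t\mid h^t=\cdot\,]$. For a weakly continuous solution of that equation, the $W_2$ distance between two times is at most the time integral of the $L^2$ norm of the velocity (Ambrosio et al., 2008, Theorem 8.3.1). This proves (25), and hence $\Omega(\delta,0)\ge c\delta^{2/r}$.

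*Exactly Gaussian examples.* It remains to bound $\Omega(0,\epsilon)$ for $r\ge2$. The law of $h^t$ has a density, so its optimal coupling with the standard Gaussian is given by a map (Brenier, 1991). Composing with that map produces an exactly Gaussian encoder $\tilde h^t$ with $\|\tilde h^t-h^t\|\le Ct^r$.

Using the predictor $\mathrm{diag}(\rho_i)_{i\in J}$ shows that $\epsilon_{\tilde h^t}\le\|\tilde h^t-h^t\|^2\le Ct^{2r}$. For small $t$ the floor holds, and

$$s(\tilde h^t)\ge(\sin t-Ct^r)^2\ge t^2/2.$$

Therefore $\Omega(0,\epsilon)\ge c\epsilon^{1/r}$, which completes the proof of Theorem 4. □
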